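\documentclass[orivec]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{xspace}

\newcommand{\ints}{\ensuremath{\mathbb Z}\xspace}
\newcommand{\rats}{\ensuremath{\mathbb Q}\xspace}
\newcommand{\Q}{\mathcal Q}
\newcommand{\T}{\mathcal T}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\cone}{\mathrm{cone}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cert}{\mathrm{cert}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\bmsllrf}{\mbox{\upshape BMS-LLRF}\xspace}
\newcommand{\bmsllrfs}{\mbox{\upshape BMS-LLRFs}\xspace}
\newcommand{\Dim}[1]{\mbox{\textsc{Dim}\ensuremath{(#1)}}}

\begin{document}

\title{The Dimension of Bradley-Manna-Sipma Ranking Functions for Loops with Few Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Ben-Amram and Genaim proved that it is hard to minimize the number of
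components (the dimension) of a Bradley-Manna-Sipma lexicographic ranking
function. Their hard loops have more variables than paths. We classify the
problem for multipath linear-constraint loops with any fixed number of
variables, over both the rationals and the integers. With two variables, a
function of minimum dimension can be found in polynomial time. With three,
the trivial bound of one component per path is nearly the best that an
efficient algorithm can guarantee, unless P$=$NP: for loops with $k$ paths
and any $0<\varepsilon<1/2$, it is NP-hard to distinguish dimension at most
$k^{\varepsilon}$ from dimension at least $k^{1-\varepsilon}$. This holds
even if each path tests at most three inequalities and adds constants to the
variables. Finally, for $n$ variables and input size $L$, we decide whether
$d$ components suffice in time $f(n)L^{O(nd)}$. Under the Exponential Time
Hypothesis this exponent is optimal up to a constant factor, for all $n\ge3$
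and $d\ge2$ with $nd$ sufficiently large.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A termination proof by a \emph{ranking function} assigns to each program
state a value that descends, in a well-founded order, as the program runs.
For numerical loops the value is often a tuple of linear functions, compared
lexicographically. The length of the tuple, called its \emph{dimension},
measures the size of the proof. It also affects the iteration bounds and
parallel schedules that are derived from it~\cite{ADFG10,Feautrier92}.

We consider loops given by a list of \emph{paths}. A path is a conjunction of
linear constraints on the current values of the variables and their next
(primed) values. Here is a loop with three variables and three paths:
{\small
\[
\begin{array}{rl}
\Q_1=\{& y+z\ge0,\ \ z-x\ge0,\ \ x'=x+6,\ \ y'=y-1,\ \ z'=z-6\ \}\\
\Q_2=\{& 2y+z\ge0,\ \ z-x\ge0,\ \ x'=x+10,\ \ y'=y-1,\ \ z'=z-22\ \}\\
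\Q_3=\{& 3x+9y+z\ge0,\ \ 5x+25y+z\ge0,\ \ 4x+15y+z\ge0,\\
       & x'=x-1,\ \ y'=y,\ \ z'=z\ \}
\end{array}
\]
}%
In a lexicographic-linear ranking function in the sense of Bradley, Manna and
Sipma~\cite{BMS05} (a \bmsllrf), each path has a component that is
non-negative and decreasing on it, and the earlier components do not increase
on that path. For the loop above, $\tuple{y+z,\ 3x+9y+z,\ z-x}$ ranks
$\Q_1,\Q_3,\Q_2$ in this order, and $\tuple{2y+z,\ 5x+25y+z,\ z-x}$ ranks
$\Q_2,\Q_3,\Q_1$. The order matters. The function $z-x$ ranks both $\Q_1$ and
$\Q_2$, but it increases on $\Q_3$. In turn, $\Q_3$ can be ranked only after
$\Q_1$ \emph{or} $\Q_2$.

Ben-Amram and Genaim~\cite{BG15} showed that a \bmsllrf for a rational loop
can be found in polynomial time when one exists. Their algorithm may spend a
component on each of the $k$ paths, and they give two-variable loops for
which this is necessary. They also proved that, for each $d\ge2$, deciding
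whether dimension $d$ suffices is NP-complete over the rationals and
$\Sigma_2^P$-complete over the integers.

Both hardness proofs use more variables than paths. A loop body with many
branches, however, can easily have many paths over a handful of variables. One
could hope for optimal synthesis in this case, since bounding the number of
variables is known to remove the hardness of finding linear ranking functions
over the integers~\cite[Sect.~4]{BG14}. We determine how far this hope is
justified. Each of the following results holds for both rational and integer
loops (see Table~\ref{tab:summary}).

\begin{itemize}
\item With two variables, a \bmsllrf of minimum dimension can be computed in
polynomial time (Th.~\ref{thm:two}).

\item With three variables, it is NP-hard to distinguish dimension at most
$k^\varepsilon$ from dimension at least $k^{1-\varepsilon}$, for any
$0<\varepsilon<1/2$ (Th.~\ref{thm:three}). This is our main result. The paths
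of the hard loops have the same form as those above. Thus, unless P$=$NP, the
approximation ratio $k$ of the algorithm of~\cite{BG15} cannot be improved to
$k^{1-\varepsilon}$ even for such loops.

\item With $n$ variables and input size $L$, whether dimension $d$ suffices
can be decided in time $f(n)L^{O(nd)}$ (Th.~\ref{thm:xp}). Under the
Exponential Time Hypothesis (ETH), the exponent must grow in proportion to the
product $nd$, for $n\ge3$ and $d\ge2$ (Th.~\ref{thm:eth}).
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|}
\hline
Variables & Fixed bound $d\ge2$ & Bound $d$ in the input\\
\hline\hline
$n\le2$ & PTIME & PTIME\\
\hline
fixed $n\ge3$ & PTIME; & NP-complete;\\
 & exponent $\Theta(nd)$ under ETH & ratio $k^{1-\varepsilon}$ is NP-hard\\
\hline
unbounded, over \rats & NP-complete & NP-complete\\
unbounded, over \ints & $\Sigma_2^P$-complete & $\Sigma_2^P$-complete\\
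\hline
\end{tabular}
\medskip
\caption{Deciding whether a loop with $k$ paths has a \bmsllrf of dimension at
most $d$. The results for bounded $n$ are proved here, for both \rats and
\ints. Those for unbounded $n$ are from~\cite{BG15}.}
\label{tab:summary}
\end{table}

The last item explains why three variables call for a different reduction.
In~\cite{BG15} the components play the role of colors, so hardness is present
already at $d=2$. With three variables every fixed $d$ is tractable. Our
inapproximability result comes from the \emph{order} of the components. We
show that the dependencies seen in the example can simulate any monotone
circuit.

\section{Preliminaries}
\label{sec:prelim}

\noindent\textbf{Loops}.
A \emph{multipath linear-constraint loop} $\T$ over $n$ variables is a list of
polyhedra $\Q_1,\dots,\Q_k\subseteq\rats^{2n}$, each given by non-strict linear
inequalities in $(\bx,\bx')$. Its bit-size is denoted by $L$. The set $T_i$ of
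\emph{transitions} of path $i$ is $\Q_i$ for a rational loop, and
$\Q_i\cap\ints^{2n}$ for an integer loop. We assume that no $T_i$ is empty.
Empty paths can be discarded using linear or integer programming, and the
latter takes time $f(n)L^{O(1)}$~\cite{Kannan87}. Throughout, $f$ stands for
some computable function.

\medskip\noindent\textbf{Ranking Functions}.
A tuple $\tuple{\rho_1,\dots,\rho_d}$ of affine functions with rational
coefficients is a \bmsllrf for $\T$ if for each $i$ there is $t$ such that all
$(\bx,\bx')\in T_i$ satisfy
\[
\rho_t(\bx)\ge0,\qquad \rho_t(\bx)-\rho_t(\bx')\ge1,\qquad
\rho_j(\bx)-\rho_j(\bx')\ge0\ \text{ for all } j<t .
\]
We write $\dim\T$ for the least such $d$, or $\infty$ if there is none. The
problem \Dim{n} asks, given a loop $\T$ over $n$ variables and a number $d$,
whether $\dim\T\le d$. In \Dim{n,d} the number $d$ is fixed too. Both problems
have a rational and an integer version.

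It is convenient to work with coefficient vectors. Taking infima over
$(\bx,\bx')\in T_i$, let
\begin{align*}
N_i&=\{\lambda\in\rats^n \mid \inf \lambda\cdot(\bx-\bx')\ge0\},\\
R_i&=\{\lambda\in\rats^n \mid \inf \lambda\cdot(\bx-\bx')>0,\ \
       \inf\lambda\cdot\bx>-\infty\}.
\end{align*}
Both sets are closed under sums and positive multiples, and $R_i\subseteq N_i$.

\begin{definition}
A sequence $\lambda_1,\dots,\lambda_d\in\rats^n$ is \emph{valid} if for each $i$
there is $t$ with $\lambda_t\in R_i$ and
$\lambda_1,\dots,\lambda_{t-1}\in N_i$. Path $i$ is \emph{alive at step $t$}
if none of $\lambda_1,\dots,\lambda_{t-1}$ is in $R_i$. It is \emph{ranked at
step $t$} if, in addition, $\lambda_t\in R_i$.
\end{definition}

Equivalently, a sequence is valid if it meets every $R_i$, and
$\lambda_t\in N_i$ whenever path $i$ is alive at step $t$. The coefficient
vectors of a \bmsllrf form a valid sequence. Conversely, a valid sequence gives
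a \bmsllrf after scaling by a large factor and adding large constant terms.
Hence $\dim\T$ is the length of a shortest valid sequence. In a shortest one,
some path is ranked at every step, since any other step could be deleted.

\medskip\noindent\textbf{Guarded Translations}.
Let $V\subseteq\rats^{n-1}$ be finite and non-empty. Let
$h(p)=(p,1)\cdot\mathbf c$, with $\mathbf c\in\ints^n$, be an affine function
on $\rats^{n-1}$. We define the path
\[
\Q(V,h)=\{\ (p,1)\cdot\bx\ge0\ \text{ for all } p\in V,\quad
            \bx'=\bx-\mathbf c\ \}.
\]
Our lower bounds use only such paths.

\begin{lemma}
\label{lem:points}
Let $\T$ consist of paths $\Q(V_i,h_i)$, where $h_i>0$ on $V_i$. Over both
\rats and \ints, $\dim\T$ is the least length of a sequence
$p_1,\dots,p_d\in\rats^{n-1}$ such that, for every $i$:
\begin{enumerate}
\item some $p_t$ lies in $\conv\,V_i$; and
\item $h_i(p_t)\ge0$ whenever none of $p_1,\dots,p_{t-1}$ lies in $\conv\,V_i$.
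\end{enumerate}
\end{lemma}

\begin{proof}
The guard of path $i$ defines a rational cone. By scaling, $\lambda\cdot\bx$ is
bounded below on this cone, or on its integer points, iff it is non-negative on
the cone. By Farkas' Lemma this means $\lambda\in\cone\{(p,1)\mid p\in V_i\}$.
Moreover, $(p,1)\cdot(\bx-\bx')=h_i(p)$ on every transition. Thus
$R_i=\{\mu(p,1)\mid \mu>0,\ p\in\conv\,V_i\}$, and $(p,1)\in N_i$ iff
$h_i(p)\ge0$. Every vector of a shortest valid sequence lies in some $R_i$, so
it can be scaled to the form $(p,1)$.
\qed\end{proof}

\section{Synthesis of \bmsllrfs of Bounded Dimension}
\label{sec:synthesis}

We begin by showing that the components can always be taken from a short list
of candidates.

\begin{theorem}
\label{thm:xp}
Given $d\ge1$ and a rational or integer loop, one can find a \bmsllrf of
dimension at most $d$, or determine that there is none, in time
$f(n)\,(2k+1)^{nd}L^{O(1)}$. For fixed $n$, \Dim{n} is in NP over both domains.
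\end{theorem}

\begin{lemma}
\label{lem:candidates}
Membership of a vector in $N_i$ or $R_i$ can be tested in time $f(n)$ times a
polynomial in the input size. In time $f(n)(2k+1)^nL^{O(1)}$ one can compute a
set $\Lambda$ of at most $(2k+1)^n$ vectors, of bit-size $L^{O(1)}$, such that
if $\dim\T<\infty$ then some shortest valid sequence consists of vectors from
$\Lambda$.
\end{lemma}

\begin{proof}
To test a vector $\lambda$, minimize $\lambda\cdot(\bx-\bx')$ and
$\lambda\cdot\bx$ over $T_i$ by linear or integer programming. We obtain either
an optimal transition or a recession direction that proves unboundedness. (A
rational polyhedron and its non-empty integer hull have the same recession
cone.)

Let $R_i^1$ consist of those $\lambda\in R_i$ with
$\inf\lambda\cdot(\bx-\bx')\ge1$. The polyhedron $\conv\,T_i$ is generated by
finitely many points $(\bx,\bx')$ and rays $(\by,\by')$, each of bit-size
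$L^{O(1)}$~\cite[Ths.~10.2 and~17.1]{Schrijver86}. In terms of these, $R_i^1$
is defined by the inequalities
\[
\lambda\cdot(\bx-\bx')\ge1,\qquad \lambda\cdot(\by-\by')\ge0,\qquad
\lambda\cdot\by\ge0,
\]
and $N_i$ by $\lambda\cdot(\bx-\bx')\ge0$ and $\lambda\cdot(\by-\by')\ge0$. Let
$\mathcal F$ be the family of these $2k$ polyhedra. Each defining inequality
has polynomial bit-size, so every non-empty intersection of members of
$\mathcal F$ meets a box $B=[-2^b,2^b]^n$ with $b=L^{O(1)}$.

For each choice of at most $n$ members of $\mathcal F$ with non-empty
intersection, put in $\Lambda$ the lexicographically least point of that
intersection within $B$. The test above is a separation oracle for the members
of $\mathcal F$. Thus each such point can be computed in time $f(n)L^{O(1)}$ by
the ellipsoid method~\cite[Ch.~14]{Schrijver86}, without listing the
generators.

We claim that $\Lambda$ meets every non-empty intersection $\bigcap\mathcal G$
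with $\mathcal G\subseteq\mathcal F$. Regard all sets as subsets of
$\mathbb R^n$. Let $\lambda^*$ be the lexicographically least point of
$B\cap\bigcap\mathcal G$, and let $W$ be the convex set of points of $B$ that
are lexicographically smaller. The family $\mathcal G\cup\{W\}$ has empty
intersection. By Helly's theorem, so does a subfamily of at most $n+1$ sets,
and this subfamily must include $W$. The intersection of its other members has
$\lambda^*$ as its least point in $B$. Hence $\lambda^*\in\Lambda$.

Now take the coefficient vectors of a \bmsllrf of minimum dimension. Replace
each one by a vector of $\Lambda$ that belongs to all the members of
$\mathcal F$ that contained it. The resulting sequence is valid.
\qed\end{proof}

Th.~\ref{thm:xp} follows by enumerating, or guessing, a sequence of at most
$\min(d,k)$ vectors from $\Lambda$ and testing its validity.

\section{The Dimension of Two-Variable Loops}
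\label{sec:two}

Two variables may already require dimension $k$~\cite[Sect.~4]{BG15}, so
Th.~\ref{thm:xp} does not give a polynomial bound for them. We obtain one by
exploiting the angular order of vectors in the plane.

\begin{theorem}
\label{thm:two}
For rational or integer loops with at most two variables, one can find a
\bmsllrf of minimum dimension, or determine that no \bmsllrf exists, in
polynomial time.
\end{theorem}

Adding an unconstrained variable does not change the dimension, so let $n=2$.
In this section we discard the zero vector and identify vectors that are
positive multiples of each other.

\begin{lemma}
\label{lem:block}
The vectors of a shortest valid sequence are distinct and lie within an angle
smaller than $\pi$. Let $q_1,\dots,q_d$ be their counterclockwise order. They
can be rearranged into a valid sequence in which every prefix consists of a
block $q_l,q_{l+1},\dots,q_r$.
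\end{lemma}

\begin{proof}
Let the sequence be $\lambda_1,\dots,\lambda_d$. A repeated vector would rank
no path, so the vectors are distinct. Suppose that $\sum_j\mu_j\lambda_j=0$,
where the $\mu_j\ge0$ are not all zero, and let $t$ be the last index with
$\mu_t>0$. Take a transition $(\bx,\bx')$ of a path ranked at step $t$. Then
$\lambda_t\cdot(\bx-\bx')>0$, and $\lambda_j\cdot(\bx-\bx')\ge0$ for $j<t$, a
contradiction. So the vectors span an angle smaller than $\pi$.

We list the vectors anew in $d$ rounds, so that after round $t$ exactly those
in $\cone\{\lambda_1,\dots,\lambda_t\}$ are listed. Round $1$ lists
$\lambda_1$. If $\lambda_t$ is already listed, round $t$ does nothing.
Otherwise it extends the current block towards $\lambda_t$, one vector at a
time, ending with $\lambda_t$.

Let $q$ be listed in round $t$, and let path $i$ be alive at that moment. Since
$\lambda_1,\dots,\lambda_{t-1}$ are already listed, this path was alive at step
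$t$ of the original sequence. Hence $N_i$ contains $\lambda_1,\dots,\lambda_t$,
and therefore $q$. The new sequence still meets every $R_i$, so it is valid.
\qed\end{proof}

We now build a directed graph from the set $\Lambda$ of
Lemma~\ref{lem:candidates}. Its nodes are the pairs $(a,b)\in\Lambda^2$ for
which the counterclockwise angle from $a$ to $b$ is in $[0,\pi)$. Let
\[
J(a,b)=\{\,i\mid R_i\cap\Lambda\cap\cone\{a,b\}\ne\emptyset\,\}.
\]
A node $(a,a)$ is \emph{initial} if $a$ belongs to every $N_i$. A node $(a,b)$
is \emph{final} if $J(a,b)=\{1,\dots,k\}$. There is an edge from $(a,b)$ to
$(a',b')$ if the latter is obtained by replacing one of $a,b$ by a vector $c$,
its cone strictly contains $\cone\{a,b\}$, and
\begin{align}
c&\in N_i &&\text{for all } i\notin J(a,b), \label{eq:edge1}\\
c&\in R_i &&\text{for all } i\in J(a',b')\setminus J(a,b). \label{eq:edge2}
\end{align}

\begin{lemma}
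The least number of nodes on a walk from an initial node to a final node is
$\dim\T$.
\end{lemma}

\begin{proof}
Given such a walk, list the vector of its initial node and then the vector $c$
of each edge. By induction, using~\eqref{eq:edge2}, the paths ranked by the time
we reach $(a,b)$ are exactly those in $J(a,b)$. So~\eqref{eq:edge1} and the
conditions on the end nodes make the sequence valid.

Conversely, take a shortest valid sequence over $\Lambda$, arranged as in
Lemma~\ref{lem:block}. We claim that the prefix with block $q_l,\dots,q_r$ ranks
exactly the paths in $J(q_l,q_r)$. Every path it ranks is clearly in this set.
Now let $i\in J(q_l,q_r)$, with $w\in R_i\cap\cone\{q_l,q_r\}$. By validity,
$R_i$ contains some $q_j$. If $j>r$, then $q_r\in\cone\{w,q_j\}$, so
$q_r\in R_i$. If $j<l$, then $q_l\in R_i$ in the same way. In all cases the
block meets $R_i$, which proves the claim. It follows that the pairs
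$(q_l,q_r)$ of successive prefixes satisfy \eqref{eq:edge1}
and~\eqref{eq:edge2}, and lead from an initial node to a final one.
\qed\end{proof}

The graph can be built in polynomial time by Lemma~\ref{lem:candidates}, so a
breadth-first search proves Th.~\ref{thm:two}.

\section{Complexity of \Dim{3}}
\label{sec:three}

\begin{theorem}
\label{thm:three}
Fix $0<\varepsilon<1/2$. Given a loop $\T$ with three variables and $k$ paths,
it is NP-hard to distinguish $\dim\T\le k^\varepsilon$ from
$k^{1-\varepsilon}\le\dim\T<\infty$. This holds over both \rats and \ints, even
if every path is a translation guarded by at most three inequalities, and all
coefficients are integers of magnitude $O(k^2)$.
\end{theorem}

The proof has three parts. We first translate monotone circuits into
three-variable loops. We then construct circuits with a large gap in the number
of inputs needed to satisfy them. Finally, we compose these circuits until the
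gap is almost as large as the loop.

A \emph{monotone circuit} $C$ has input nodes and binary AND and OR gates, one
of which is the output. It has no constants. We identify a Boolean assignment
with its set $X$ of true inputs, and let $\opt(C)$ be the least size of a
satisfying $X$. Inputs have \emph{level} $0$, and the level of a gate is one
more than the larger level of its operands. The \emph{depth} is the largest
level. A \emph{certificate} is a set of nodes that contains the output, both
operands of each of its AND gates, and some operand of each of its OR gates. For
example, the nodes that are true under a satisfying assignment form a
certificate. Let $\cert(C)$ be the least size of a certificate.

\subsection{From Circuits to Loops}

\begin{lemma}
\label{lem:embed}
From a monotone circuit $C$ with $s$ gates and depth $\delta$, one can compute
in polynomial time a three-variable loop $\T_C$ with $2s+1$ paths, of the form
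stated in Th.~\ref{thm:three}, such that over both \rats and \ints
\[
\opt(C)\ \le\ \dim\T_C\ \le\ \cert(C)+\delta+1 .
\]
\end{lemma}

By Lemma~\ref{lem:points}, components are points of the plane. Each node of $C$
will receive a segment or a triangle, and the one of a gate can be entered only
after its operands justify it. The difficulty is that a \bmsllrf has to rank
\emph{all} paths, including those of nodes outside the certificate. We therefore
give each level a \emph{key}, a point that ranks the whole level at once. The
key of level $0$ becomes usable when the output is ranked, and the other keys
can then be used in order.

\medskip\noindent\textbf{Points}.
Delete the inputs that feed no gate, and number the others $1,2,\dots$; there
are at most $2s$ of them. Number the gates $1,\dots,s$ by non-decreasing level.
Label each of the two wires entering gate $j$ with an integer, called a
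\emph{site} of $j$. For an AND gate both labels are $4j$. For an OR gate they
are $4j-1$ and $4j+1$. All sites are at least $3$, and distinct sites differ by
at least $2$. Let
\[
u(\theta)=(\theta,\theta^2),\qquad
h_\theta(a,b)=b-2\theta a+\theta^2-3,\qquad h_*(a,b)=a .
\]
The key of level $0$ is $\kappa_0=(-1,0)$. If level $\ell\ge1$ consists of the
gates $j,\dots,j'$, put $\theta^-=4j-1$ and $\theta^+=4j'+1$. Its key is
$\kappa_\ell=\bigl((\theta^-+\theta^+)/2,\ \theta^-\theta^+\bigr)$, the point
where the tangents to the parabola at $u(\theta^-)$ and $u(\theta^+)$ meet. We
have
\[
h_\theta(u(\theta'))=(\theta-\theta')^2-3,\qquad
h_\theta(\kappa_\ell)=(\theta-\theta^-)(\theta-\theta^+)-3 .
\]
The sites of level $\ell$ lie in $[\theta^-,\theta^+]$, and all other sites are
at distance at least $2$ from this interval. Thus, for sites $\theta,\theta'$
and $\ell,m\ge1$, we get the following values.
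\begin{equation}
\label{eq:signs}
\begin{array}{c|l|c}
\text{point} & \ h_\theta & h_*\\
\hline
u(\theta') & \ {-3}\ \text{if }\theta=\theta',\ \text{otherwise positive}
           & \ \text{positive}\\
\kappa_\ell & \ \text{negative if $\theta$ is a site of level $\ell$, otherwise positive}\
           & \ \text{positive}\\
(0,m) & \ \text{positive} & 0\\
\kappa_0 & \ \text{positive} & -1
\end{array}
\end{equation}

\medskip\noindent\textbf{Paths}.
If $v$ is input number $m$, let $V_v=\{(0,m),\kappa_0\}$. If $v$ is a gate of
level $\ell$, let $V_v$ consist of $\kappa_\ell$ and the points $u(\theta)$ for
the sites $\theta$ of $v$. The loop $\T_C$ has a path $\Q(V_v,h_\theta)$ for
each wire, where $v$ is the source of the wire and $\theta$ is its label. It has
one more path, $\Q(V_o,h_*)$, for the output gate $o$.

Each guard has at most three inequalities, and all coefficients are integers of
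magnitude $O(s^2)$. A wire leads to a higher level than its source, so
by~\eqref{eq:signs} the positivity hypothesis of Lemma~\ref{lem:points} holds.

\begin{example}
If $C$ is a single OR gate on two inputs, the sites are $3$ and $5$, and
$\kappa_1=(4,15)$. Then $\T_C$ is the loop of Sect.~\ref{sec:intro}.
\end{example}

\begin{proof}[of Lemma~\ref{lem:embed}]
For a sequence of points, say that node $v$ is \emph{removed} at the first step
whose point lies in $\conv\,V_v$. This is the step at which all paths with guard
$V_v$ are ranked.

For the upper bound, take a smallest certificate and use the following sequence.
\begin{enumerate}
\item List $(0,m)$ for each input $m$ in the certificate. None of the functions
in~\eqref{eq:signs} is negative at these points.
\item For each gate in the certificate, in increasing order, list $u(\theta)$,
where $\theta$ labels a wire that enters this gate from a node of the
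certificate. This removes the gate. Only $h_\theta$ is negative at $u(\theta)$.
The wires labeled $\theta$ (two for AND, one for OR) come from nodes of the
certificate, which have already been removed.
\item List $\kappa_0$. Only $h_*$ is negative there, and $o$ has been removed.
Now all inputs are removed.
\item List $\kappa_1,\dots,\kappa_\delta$. The functions that are negative at
$\kappa_\ell$ belong to wires entering level $\ell$. Their sources have lower
levels and have been removed. After $\kappa_\ell$, all of level $\ell$ is
removed.
\end{enumerate}
This sequence satisfies Lemma~\ref{lem:points} and has length
$\cert(C)+\delta+1$.

For the lower bound, let $p_1,\dots,p_d$ satisfy Lemma~\ref{lem:points}, and let
$o$ be removed at step $t$. Because of the output path, $p_1,\dots,p_t$ have
non-negative first coordinates. The only such point on the segment of input $m$
is $(0,m)$. Hence the set $X$ of inputs removed in the first $t$ steps has
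$|X|\le t\le d$.

We show, by induction on the step, that every gate removed in the first $t$
steps is true under $X$. Let $v$ be gate number $j$, removed by a point
$p\in\conv\,V_v$.
\begin{itemize}
\item If $v$ is an AND gate, then $h_{4j}$ is negative on $V_v$, and hence at
$p$. So both operands were removed earlier.
\item If $v$ is an OR gate, then $h_{4j-1}+h_{4j+1}$ equals $-2$ at
$u(4j\pm1)$ and is negative at the key. So one of the two functions is negative
at $p$, and the corresponding operand was removed earlier.
\end{itemize}
In both cases $v$ is true. In particular $o$ is true, so $d\ge|X|\ge\opt(C)$.
\qed\end{proof}

\subsection{Circuits with a Gap}

We use the following case of the expander construction of Guruswami, Umans and
Vadhan.

\begin{proposition}[\cite{GUV09}]
\label{prop:guv}
Fix $\eta>0$. For all $2\le K'\le U$ there are
$D=O((\log U\log K')^{1+1/\eta})$, $r\le D^2(K')^{1+\eta}$, and sets
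$\Gamma(w)\subseteq\{1,\dots,r\}$ of size at most $D$, for $1\le w\le U$, such
that $|\bigcup_{w\in S}\Gamma(w)|\ge D|S|/2$ whenever $|S|\le K'$. The set
$\Gamma(w)$ is computable in time polynomial in $\log U$.
\end{proposition}

Following an idea of Umans~\cite{Umans99}, we present a satisfying assignment
of a formula through such sets, so that a small input can present only a few
candidates. We need to examine these candidates with AND and OR gates alone,
and we do so by hashing.

\begin{lemma}
\label{lem:gap}
For every $0<\alpha<1$ there are a constant $\beta$ and a polynomial-time
algorithm with the following property. Given a 3CNF formula $\phi$ with $M$
variables, it outputs an integer $K\ge M$ and a monotone circuit $C$ with $r$
inputs and at most $K^\beta$ gates, such that $K\le r\le K^{1+\alpha}$ and:
\begin{enumerate}
\item if $\phi$ is satisfiable, then $\opt(C)\le K^\alpha$;
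\item if $\phi$ is unsatisfiable, then $\opt(C)\ge K$.
\end{enumerate}
\end{lemma}

\begin{proof}
After removing repetitions, $\phi$ has $O(M^3)$ clauses. By adding unused
variables, we may assume that $M$ exceeds any constant that depends on $\alpha$.
Let $K=M^c$, where $c$ is a fixed integer with $c\alpha/2\ge5+4/\alpha$. Apply
Prop.~\ref{prop:guv} with $\eta=\alpha/2$, $U=2^{M+1}$ and $K'=2K$. For large
$M$ we have $D\le M^{2+2/\alpha}$, and so
\[
MD\le K^\alpha,\qquad r\le D^2(2K)^{1+\alpha/2}\le K^{1+\alpha}.
\]
Every $\Gamma(w)$ is non-empty. For any $2K$ distinct values of $w$, the sets
$\Gamma(w)$ cover at least $K$ elements. In particular $r\ge K$.

\smallskip\noindent\emph{Specification.}
Identify each binary string that begins with $1$ with the integer it represents.
For $X\subseteq\{1,\dots,r\}$ define sets of strings $A_0,\dots,A_M$ by
\[
A_0=\{1\},\qquad
A_{i+1}=\{\,wb\mid w\in A_i,\ b\in\{0,1\},\ \Gamma(wb)\subseteq X\,\}.
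\]
Call $X$ \emph{small} if $0<|X|<K$. In that case $|A_i|<2K$ for all $i$. We will
construct $C$ so that it accepts a small $X$ iff $A_M$ contains a string $1a$
where $a$ satisfies $\phi$.

This suffices. If $\phi$ is unsatisfiable, then $C$ rejects all small sets, and
like every monotone circuit it rejects $\emptyset$. If $a$ satisfies $\phi$, let
$X$ be the union of $\Gamma(w)$ over the $M$ prefixes $w$ of $1a$ of length at
least $2$. Then $0<|X|\le MD\le K^\alpha<K$, and $C$ accepts $X$.

From now on we consider only small $X$. We may then use constants, since the OR
of all inputs is $1$ and their AND is $0$. Gates of larger fan-in stand for
trees of binary gates.

\smallskip\noindent\emph{Tests.}
Let $\enc(w)$ be $w$ followed by its bitwise complement. A \emph{test} is a
predicate on $X$ and on strings $w$ of a given length, beginning with $1$, of
the form
\[
F(w,X)=G(w)\wedge\bigwedge_{v=1}^r\bigl(G_v(w)\vee v\in X\bigr),
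\]
where $G$ and the $G_v$ are given by Boolean circuits. Push all negations to the
bits of $w$, and conjoin the result with the first bit of $w$. This gives a
circuit $\hat F$ without negations, of linear size in that of the test, such
that
\[
\hat F(\enc(w),X)=F(w,X),\qquad \hat F(\mathbf 0,X)=0 .
\]

\smallskip\noindent\emph{Hash tables.}
Let $\Pi$ be the set of the first $2K^2M$ primes. The set $A_i$ has fewer than
$2K^2$ pairs of elements. The difference of each pair is below $2^M$, so it has
fewer than $M$ prime divisors. Hence, for some $p\in\Pi$, the elements of $A_i$
are distinct modulo $p$.

For all $0\le i\le M$, $p\in\Pi$ and $0\le m<p$, the circuit will compute the
bit vector
\[
B_i[p,m]=\bigvee\{\enc(w)\mid w\in A_i,\ w\equiv m \!\!\pmod p\},
\]
where the OR is bitwise and the empty OR is $\mathbf 0$. Given these vectors for
some $i$, and a test $F$ on strings of length $i+1$, put
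\[
E_i[F]=\bigwedge_{p\in\Pi}\ \bigvee_{0\le m<p}\hat F(B_i[p,m],X).
\]
We claim that
\begin{equation}
\label{eq:exists}
E_i[F]=1\quad\Longleftrightarrow\quad F(w,X)\text{ holds for some }w\in A_i .
\end{equation}
Suppose that $F(w,X)$ holds and $w\in A_i$. For every $p$, the vector
$B_i[p,w\bmod p]$ is bitwise at least $\enc(w)$, so $E_i[F]=1$ by monotonicity.
Conversely, suppose that $E_i[F]=1$, and take a prime $p\in\Pi$ modulo which the
elements of $A_i$ are distinct. Each $B_i[p,m]$ is then either $\mathbf 0$ or
$\enc(w)$ for some $w\in A_i$. One of them is accepted by $\hat F$, and it is not
$\mathbf 0$. This proves~\eqref{eq:exists}.

The vectors $B_0[p,m]$ are constants. By~\eqref{eq:exists}, bit $j$ of
$B_{i+1}[p,m]$ equals $E_i[F_0]\vee E_i[F_1]$, where $F_b(w,X)$ states that
\[
wb\equiv m\!\!\pmod p,\qquad \text{bit $j$ of }\enc(wb)\text{ is }1,\qquad
\Gamma(wb)\subseteq X .
\]
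This is a test, with $G_v(w)$ expressing $v\notin\Gamma(wb)$. The output of $C$
is $E_M[F]$, where $F(1a,X)$ states that $a$ satisfies $\phi$.
By~\eqref{eq:exists}, $C$ meets the specification.

The primes in $\Pi$ are polynomially bounded in $M$, so the tables have
polynomially many bits. Each bit is computed from the previous table by
polynomially many copies of circuits $\hat F$. These circuits come from
polynomial-time predicates. Thus $C$ can be constructed in time polynomial in
$M\le K$, with an exponent that depends only on $\alpha$.
\qed\end{proof}

\subsection{Proof of Theorem~\ref{thm:three}}

Put $\alpha=\varepsilon/4$, take $\beta$ from Lemma~\ref{lem:gap}, and fix an
integer $e\ge2$ with $\alpha e\ge\beta+1$. Given a 3CNF formula $\phi$, pad it
to at least $4e$ variables. Compute $K\ge4e$ and the circuit $C$, which has $r$
inputs and $s\le K^\beta$ gates.

Let $C^1=C$. Let $C^{j+1}$ be obtained from $C$ by replacing each input with the
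output of a separate copy of $C^j$. The circuit $C^e$ has
$s(1+r+\dots+r^{e-1})$ gates and depth at most $es$. The reduction outputs the
loop $\T=\T_{C^e}$, and runs in polynomial time since $e$ is a constant. By
Lemma~\ref{lem:embed}, $\dim\T$ is finite, and the number $k$ of paths satisfies
\[
K^{e-1}\ \le\ k\ \le\ 3sr^e\ \le\ K^{1+\beta+(1+\alpha)e}\ \le\ K^{(1+2\alpha)e}.
\]

Suppose that $\phi$ is unsatisfiable. An assignment that satisfies $C^{j+1}$
satisfies at least $K$ copies of $C^j$, and these have disjoint inputs. Hence
\[
\dim\T\ \ge\ \opt(C^e)\ \ge\ K^e\ \ge\ k^{1/(1+2\alpha)}\ \ge\ k^{1-\varepsilon}.
\]

Suppose that $\phi$ is satisfiable, and let $X$ satisfy $C$ with
$|X|\le K^\alpha$. Then $\cert(C^1)\le s+K^\alpha$. A certificate for $C^{j+1}$
is formed by the gates of the top copy of $C$ that are true under $X$, together
with certificates for the copies of $C^j$ indexed by $X$. So
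$\cert(C^{j+1})\le s+K^\alpha\cert(C^j)$, and by induction
$\cert(C^e)\le(es+1)K^{\alpha e}$. Therefore
\[
\dim\T\ \le\ (es+1)(K^{\alpha e}+1)\ \le\ 4esK^{\alpha e}\ \le\ K^{2\alpha e}
\ \le\ K^{4\alpha(e-1)}\ \le\ k^\varepsilon .
\]
This proves Th.~\ref{thm:three}. Adding unconstrained variables, and using
Th.~\ref{thm:xp} for membership in NP, we obtain the following.

\begin{corollary}
For every fixed $n\ge3$, \Dim{n} is NP-complete over both \rats and \ints.
Unless P$=$NP, no polynomial-time algorithm approximates the minimum dimension
of $n$-variable loops within $k^{1-\varepsilon}$, for any $\varepsilon>0$.
\end{corollary}

By Th.~\ref{thm:xp}, the threshold $k^\varepsilon$ in Th.~\ref{thm:three} cannot
be replaced by a constant unless P$=$NP.

\section{Complexity of \Dim{n,d}}
\label{sec:eth}

We now show that the exponent in Th.~\ref{thm:xp} has the right order. We use
ETH~\cite{IP01} in its usual form: there is $\sigma>0$ such that 3SAT on $M$
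variables cannot be decided in time $O(2^{\sigma M})$.

\begin{theorem}
\label{thm:eth}
Assume ETH. There is $\gamma>0$ such that, for all $n\ge3$ and $d\ge2$ with
$nd\ge1/\gamma$, \Dim{n,d} cannot be decided in time $O(L^{\gamma nd})$. This
holds over both \rats and \ints, even if every path decrements $x_n$ by $1$ and
leaves the other variables unchanged.
\end{theorem}

Let $m=n-2$. A \emph{disjunction} is a tuple $(P_1,\dots,P_d)$ of rational
polytopes in $[0,1]^m$, not all empty. Points $q^1,\dots,q^d\in[0,1]^m$
\emph{satisfy} it if $q^t\in P_t$ for some $t$. We first express systems of
disjunctions by loops, and then express 3SAT by disjunctions.

\begin{lemma}
\label{lem:disj}
Given a list of disjunctions, with the polytopes given by their vertices, one
can compute in polynomial time an $n$-variable loop $\T$, with the update stated
in Th.~\ref{thm:eth}, such that $\dim\T\le d$ iff some rational points satisfy
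all the disjunctions.
\end{lemma}

\begin{proof}
Recall that $u(\theta)=(\theta,\theta^2)$. For $1\le t\le d$, define an
injective affine map $\psi_t:[0,1]^m\to\rats^{n-1}$ by
\[
\psi_t(q)=\bigl((1-q_1)\,u(2t)+q_1\,u(2t+1),\ q_2,\dots,q_m\bigr),
\]
and let $F_t$ be its image. Writing $a,b$ for the first two coordinates, consider
the affine function $b-(4t+1)a+2t(2t+1)$. At $u(\theta)$ its value is
$(\theta-2t)(\theta-2t-1)$. So it vanishes on $F_t$ and is positive on every
other $F_{t'}$. It follows that the $F_t$ are disjoint, and that for any
disjunction
\begin{equation}
\label{eq:face}
F_t\cap\conv\bigl(\psi_1(P_1)\cup\dots\cup\psi_d(P_d)\bigr)=\psi_t(P_t).
\end{equation}

All paths of $\T$ have the form $\Q(V,1)$, where $1$ is the constant function.
For each $t$ there is a path in which $V$ is the vertex set of $F_t$. For each
disjunction there is a path in which $V$ consists of the vertices of
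$\psi_1(P_1),\dots,\psi_d(P_d)$. The second condition of Lemma~\ref{lem:points}
always holds, so $\dim\T\le d$ iff $d$ points meet all the sets $\conv\,V$. Such
points must lie one in each $F_t$, so they can be written as $\psi_t(q^t)$.
By~\eqref{eq:face}, they meet the set of a disjunction iff $q^1,\dots,q^d$
satisfy it. Since $n$ and $d$ are fixed, the construction is polynomial.
\qed\end{proof}

Let $\phi$ be a 3CNF formula with $M\ge1$ variables and $O(M^3)$ clauses.

\medskip\noindent\textbf{Coordinates}.
Put $E=m\lfloor d/2\rfloor$, and note that $E\ge nd/9$. After padding, divide
the variables into $E$ blocks of $\lceil M/E\rceil$ variables each. Number the
assignments to a block $1,\dots,H$, where $H=2^{\lceil M/E\rceil}$. Index the
blocks by pairs $g=(t,j)$ with $1\le t\le\lfloor d/2\rfloor$ and $1\le j\le m$.
Block $g$ owns the coordinates $\xi_g=q^{2t-1}_j$ and $\zeta_g=q^{2t}_j$. The
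intended encoding of its assignment $v_g$ is
\begin{equation}
\label{eq:intended}
\xi_g=4^{v_g-H},\qquad \zeta_g=4^{1-v_g}.
\end{equation}
On this exponential scale, one linear inequality can express a choice among
several coordinates of the same point.

\medskip\noindent\textbf{Disjunctions}.
For every block $g$ and $1\le a<H$, include
\begin{equation}
\label{eq:consistent}
\xi_g\le4^{a-H}\quad\vee\quad\zeta_g\le4^{-a}.
\end{equation}
For every clause, let $J$ be the set of the at most three blocks that it
mentions, and let $J_t$ consist of those with first index $t$. For every
assignment $(a_g)_{g\in J}$ that falsifies the clause, include
\begin{equation}
\label{eq:clause}
\bigvee_{t\,:\,J_t\ne\emptyset}\Bigl(\ \sum_{g\in J_t}4^{H-a_g}\xi_g\ge4
\quad\vee\quad\sum_{g\in J_t}4^{a_g-1}\zeta_g\ge4\ \Bigr).
\end{equation}
In each of these formulas, every inequality concerns a single point, and no
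point is concerned by two inequalities. Since $H\ge2$, some inequality of each
formula is feasible in the cube. So they are disjunctions in our sense.

Suppose that $(v_g)$ satisfies $\phi$. Use~\eqref{eq:intended}, and choose $q^d$
arbitrarily if $d$ is odd. Then~\eqref{eq:consistent} says that $v_g\le a$ or
$v_g\ge a+1$, which is true. The terms of~\eqref{eq:clause} are $4^{v_g-a_g}$
and $4^{a_g-v_g}$. Since $v_g\ne a_g$ for some $g\in J$, one term is at least
$4$, and~\eqref{eq:clause} holds.

Conversely, suppose that all the disjunctions are satisfied. Let $v_g$ be the
least $a\in\{1,\dots,H\}$ with $\xi_g\le4^{a-H}$. Then $\zeta_g\le4^{1-v_g}$.
This is trivial if $v_g=1$, and otherwise follows from~\eqref{eq:consistent}
with $a=v_g-1$. If $(v_g)$ falsified a clause, consider~\eqref{eq:clause} with
$a_g=v_g$. Every term would be at most $1$, so every sum would be at most $3$,
a contradiction. Hence $(v_g)$ satisfies $\phi$.

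\medskip\noindent\textbf{Size}.
Here constants may depend on $n$ and $d$. There are $O(M^3H^3)$ disjunctions.
Each non-empty polytope is a cube cut by one half-space, and has $O(1)$ vertices
of bit-size $O(H)$. So the loop of Lemma~\ref{lem:disj} can be written down in
time $M^{O(1)}H^5$, which also bounds its size. If $\gamma nd\ge1$, an
$O(L^{\gamma nd})$ algorithm for \Dim{n,d} would decide $\phi$ in time
\[
M^{O(1)}\,2^{5\gamma ndM/E}\ \le\ M^{O(1)}\,2^{45\gamma M}.
\]
For $\gamma=\sigma/50$ this contradicts ETH, and Th.~\ref{thm:eth} is proved.

\section{Related Work}
\label{sec:rw}

\bmsllrfs were introduced in~\cite{BMS05}; the survey~\cite{BGOW25} covers them
together with the other lexicographic classes. For the classes of Alias et
al.~\cite{ADFG10} and of Ben-Amram and Genaim~\cite{BG14}, the minimum dimension
is at most $n$ and greedy algorithms attain it. The closest work to ours
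is~\cite{BG15}. In addition to the results in Table~\ref{tab:summary}, its
appendix derives $k^{1-\varepsilon}$ inapproximability over the rationals from
hypergraph coloring, unless $\mathrm{NP}\subseteq\mathrm{ZPP}$. That reduction
uses three variables per hyperedge. Th.~\ref{thm:three} gives the same factor
with three variables in total, assuming only $\mathrm P\ne\mathrm{NP}$. We know
of no earlier hardness result for this problem with a bounded number of
variables.

When all paths have the same translation, Lemma~\ref{lem:points} turns the
problem into that of piercing convex sets with few points. Piercing is NP-hard
in the plane~\cite{FPT81}, which already gives plain NP-hardness of \Dim{3}. It
cannot give Th.~\ref{thm:three}, because greedy set cover over $\Lambda$ has
ratio $O(\log k)$ on such instances. For related covering problems, lower bounds
in terms of the number of points or of the ambient dimension are proved
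in~\cite{Marx05,CGKMR11}; Th.~\ref{thm:eth} concerns the product of the two. The
use of Helly's theorem with lexicographic minima in Lemma~\ref{lem:candidates}
is standard (see, e.g.,~\cite{DS20}). Exponentially spaced coordinates are
familiar from the stretched grids of~\cite{BMN11}.

Computing $\opt(C)$ is the Minimum Monotone Satisfying Assignment problem.
Alekhnovich et al.~\cite{ABMP01} studied it in connection with proof length, and
we borrow from them the amplification of a gap by composition. See~\cite{CMV23}
for algorithms and an account of the lower bounds. Umans~\cite{Umans99} used
dispersers to obtain polynomial gaps for circuits that accept a monotone set but
need not be built from monotone gates, which Lemma~\ref{lem:embed} requires.
Lemma~\ref{lem:gap} combines his approach with the expanders of~\cite{GUV09},
double-rail encoding~\cite{Goldschlager77}, and hashing modulo
primes~\cite{FKS84}. We use that lemma as a tool and claim no priority for it.
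Its proof is included because the bounds in these references do not suffice for
Th.~\ref{thm:three}.

\section{Conclusion}
\label{sec:conclusion}

For the problem of minimizing the dimension of a \bmsllrf, the boundary of
tractability lies between two and three variables. Below it, there is an exact
polynomial-time algorithm. Above it, no polynomial-time algorithm has ratio
$k^{1-\varepsilon}$ unless P$=$NP, even for guarded translations. Fixing the
number of variables does bring two benefits. The integer problem drops from
$\Sigma_2^P$ to NP, and each fixed dimension can be tested in polynomial time,
although under ETH the degree of the polynomial has order $nd$.

Our algorithms concern loops, where one tuple serves all paths. We have not
treated control-flow graphs with a separate tuple at each location. Another
remaining question is the constant in the exponent $\Theta(nd)$, on which
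Ths.~\ref{thm:xp} and~\ref{thm:eth} do not agree.

\end{document}
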